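# The Strength of Disjunctive Cuts under Convex Transformations of the Objective in Mixed 0-1 Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Replacing the objective $f$ of a bounded mixed 0-1 convex program by an increasing convex function of $f$ leaves the solutions of the problem and of its continuous relaxation unchanged, but it can strengthen simple disjunctive cuts. We determine how many rounds of cuts such a change can be worth. Suppose that $f\ge0$, that one round on $f^2$ proves the bound $f\ge\zeta>0$, and that $f\le\rho\zeta$ on the continuous relaxation. For $\rho\ge2$ and $\epsilon\le1/4$, the worst-case number of rounds on $f$ needed to prove $f\ge(1-\epsilon)\zeta$ is $\Theta(\rho+\log\log(1/\epsilon))$. For transformations whose slopes vary by a factor of at most $\kappa$, we show that $kr$ rounds on $f$ miss at most the fraction $(1-1/\kappa)^k$ of the improvement obtained by $r$ transformed rounds, and that this constant is the best possible. We also find the corresponding constants for the Sherali–Adams hierarchy and for a sum-of-squares hierarchy, each within a factor of two.

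## 1 Introduction

This work concerns the bounds that disjunctive cutting planes give for the problem

$$z_{\rm MINLP}=\min\{f(x)\mid x\in R,\ x_i\in\{0,1\}\ \ \forall i\in B\}.\tag{MINLP}$$

Here $R\subset\mathbb R^n$ is compact and convex, $0\le x_i\le1$ holds on $R$ for each of the $p\ge1$ indices in $B$, and $f$ is continuous and convex on $R$. We assume that (MINLP) is feasible.

Disjunctive cuts for mixed 0-1 linear programs were developed by Balas, Ceria, and Cornuéjols [1] and extended to convex programs by Stubbs and Mehrotra [14]. Kılınç, Linderoth, and Luedtke [6] separate them by a sequence of linear programs and measure the gap closed by the rank one closure. To obtain a linear objective, they minimize an auxiliary variable $\eta$ subject to $f(x)\le\eta$.

This step involves a choice. Call $\varphi$ a *transformation* if it is continuous, convex, and strictly increasing on the interval $f(R)$. The constraint $\varphi(f(x))\le\eta$ gives the same optimal solutions. After $\varphi^{-1}$ is applied, it also gives the same relaxation bound at every branch-and-bound node. The closure bounds, however, can differ greatly. We give a nearest point problem on which one round closes the entire gap if the squared distance is minimized, while $\Omega(\sqrt p)$ rounds are needed to close half of it if the distance itself is minimized. Our question is therefore: *how many rounds of cuts can a transformation of the objective replace?*

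Related effects are known. Extended formulations can strengthen the closure [7], and closed-form split cuts are available for the epigraphs of both the Euclidean norm and its square [10]. Power transformations have been used to reduce Lagrangian duality gaps [9]. The closest work is on adding an objective cutoff $f(x)\le u$ before applying lift-and-project. Karlin, Mathieu, and Nguyen [5] observe for knapsack, and Chlamtáč, Friggstad, and Georgiou [2] prove for set cover, that a cutoff can reduce gaps that otherwise survive linearly many Sherali–Adams levels. As we show, a cutoff is a limiting case of a transformation. Those results are separations for particular problems. We are not aware of earlier bounds on the value of a transformation that hold for all instances.

We give such bounds together with matching examples. For the square and the rank one closure, the answer is $\Theta(\rho+\log\log(1/\epsilon))$ rounds, in the notation of the abstract. The error thus eventually decays doubly exponentially. Nevertheless, matching the squared bound exactly can take all $p$ rounds, even when $f$ is linear and $\rho=2$.

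For general transformations, the answer depends on the ratio $\kappa$ between the largest and smallest slopes of $\varphi$ on $f(R)$, as shown in Table 1. The three entries are the classical convergence factors for a positive definite linear system with spectrum in $[1,\kappa]$. They belong to Richardson iteration with step $1/\kappa$, Richardson iteration with the optimal step, and Chebyshev iteration [11].

**Table 1:** Worst-case fraction of the improvement from $r$ transformed rounds that is missed without the transformation. The worst case is over all instances and all transformations with slope ratio at most $\kappa>1$. Here $k=\lfloor t/r\rfloor$ and $T_k$ is the Chebyshev polynomial.

| Relaxation of the original problem | Fraction missed |
|---|---|
| $t$ rounds of disjunctive cuts | exactly $(1-1/\kappa)^k$ |
| Sherali–Adams, level $t$ | in $[\gamma,2\gamma]$, with $\gamma=\left(\frac{\kappa-1}{\kappa+1}\right)^k$ |
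| Sum-of-squares, multipliers of degree $t$ | in $[\gamma,2\gamma]$, with $\gamma=1/T_k\!\left(\frac{\kappa+1}{\kappa-1}\right)$ |

In §2, we describe the closure as an operator on functions. The square is treated in §3 and general transformations in §4. The two stronger hierarchies are defined and analyzed in §5, and §6 concludes.

## 2 Disjunctive Closures of Epigraphs

The *simple disjunctive closure* of a convex set $S$ is

$$\mathcal C(S)=\bigcap_{i\in B}\operatorname{conv}\{x\in S\mid x_i\in\{0,1\}\},$$

and a *round* is one application of $\mathcal C$. Let $h$ be a closed convex function that is bounded on a compact domain contained in $R$ and equals $+\infty$ elsewhere. We regard $f$ and $\varphi\circ f$ as such functions. Then $\mathcal C(\operatorname{epi}h)$ is the epigraph of a function of the same kind,

$$\Gamma h(x)=\max_{i\in B}\ \min\left\{\lambda_0h(x^0)+\lambda_1h(x^1)\ \middle|\ \begin{array}{l}x=\lambda_0x^0+\lambda_1x^1,\ \ x^0_i=0,\ \ x^1_i=1,\\ \lambda_0+\lambda_1=1,\ \ \lambda_0,\lambda_1\ge0\end{array}\right\},$$

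where terms of weight zero are omitted. The bounds after $t$ rounds, both in the units of $f$, are

$$z_t=\min\Gamma^tf\qquad\text{and}\qquad z_t^\varphi=\varphi^{-1}\big(\min\Gamma^t(\varphi\circ f)\big).$$

If $f$ is affine, then $z_t$ is its minimum over $\mathcal C^t(R)$.

The operator $\Gamma$ is monotone and commutes with increasing affine maps of the function values. It satisfies $\Gamma h\ge h$, with equality where $x_B$ is binary, and the finite values of $\Gamma h$ do not exceed the supremum of those of $h$. We also use two standard facts.

* **Sequential convexification** [1, 14]. If an affine function $\ell$ satisfies $\ell\le h$ wherever $x_J$ is binary, for some $J\subseteq B$, then $\ell\le\Gamma^{|J|}h$. Indeed, a split preserves the coordinates in $B$ that are already binary, so each round removes one index from $J$.
* **Splitting trees.** Consider a rooted tree of points of $R$. Suppose that each node at depth less than $t$ has, for each fractional $x_i$ with $i\in B$, two children with $x_i=0$ and $x_i=1$ of which it is a convex combination. Then the root is in $\mathcal C^t(R)$, since by induction on $l$ all nodes at depth at most $t-l$ are in $\mathcal C^l(R)$.

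Our first result relates transformations to cutoffs. Let $R_u=\{x\in R\mid f(x)\le u\}$ and $\hat z_t=\inf\{u\mid\mathcal C^t(R_u)\ne\emptyset\}$.

**Proposition 1.** *Every transformation satisfies $z_t\le z_t^\varphi\le\hat z_t$. For $\varphi(u)=\exp(\theta u)$, the bound $z_t^\varphi$ tends to $\hat z_t$ as $\theta\to\infty$.*

*Proof.* Jensen's inequality gives $\Gamma(\varphi\circ h)\ge\varphi\circ\Gamma h$, and the first inequality follows by induction. The second holds because $\Gamma^t(\varphi\circ f)\le\varphi(u)$ on $\mathcal C^t(R_u)$ for $u\in f(R)$.

We claim that if $x^\theta\to x$ along a sequence $\theta\to\infty$, and the values $\Gamma^t[\exp(\theta(f-u))](x^\theta)$ stay bounded, then $x\in\mathcal C^t(R_u)$. This is clear for $t=0$. For $t>0$, fix $i$ and pass to a subsequence on which the optimal splits converge. A term whose weight has a positive limit has bounded value, so its point converges to a point of $\mathcal C^{t-1}(R_u)$ by induction. A term whose weight tends to zero vanishes because $R$ is bounded. This proves the claim.

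If $z_t^\varphi\le u$ for arbitrarily large $\theta$, then the claim applied to the minimizers gives $\hat z_t\le u$. □

## 3 Squaring the Objective

Throughout this section, $f\ge0$ on $R$, $\varphi(u)=u^2$, and $\zeta=z_1^\varphi$. We begin with the nearest point problem from the introduction.

**Example 1.** Let $R=\{x\in\mathbb R^p_+\mid\sum_ix_i\le1\}$, with all variables binary. Let $a=1/(2p)$ and $f(x)=\|x-a\mathbf 1\|_2$, so that $z_0=0$. A split on $x_i$ raises the average of $f^2$ by $\lambda_0\lambda_1\|x^1-x^0\|^2\ge x_i(1-x_i)$. Averaging over $i$ gives

$$\Gamma(f^2)(x)\ge\sum_i(x_i-a)^2+2a\sum_ix_i(1-x_i)\ge pa^2=f(0)^2.$$

Hence $\zeta=z_{\rm MINLP}=a\sqrt p$.

Now let $t\le p$. For $|J|=j\le t$, let $x^J$ be $0$ on $J$ and $1/(2p-j)$ elsewhere. Then $f(x^J)^2\le a^2(j+j^2/p)\le2ta^2$. For $i\notin J$, the unit vector $e_i$ satisfies $f(e_i)\le1$ and

$$(2p-j)x^J=e_i+(2p-j-1)x^{J\cup\{i\}}.$$

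Induction on $l$ gives $\Gamma^lf(x^J)\le l/(2p-j)+a\sqrt{2t}$ whenever $j+l\le t$. Therefore

$$z_t\le a(t+\sqrt{2t})\le\frac{3t}{\sqrt p}\,\zeta .$$

In this example, $\max_Rf/\zeta$ is of order $\sqrt p$. The next theorem shows that squaring can save many rounds at a fixed accuracy only when this ratio is large.

**Theorem 1.** *Suppose that $\zeta>0$ and $0\le f\le\rho\zeta$ on $R$. For all integers $j\ge0$ and $t\ge30\rho+j$,*

$$z_t\ge\big(1-2^{1-2^j}\big)\zeta .$$

*Proof.* Scale $f$ so that $\zeta=1$, and note that $\rho\ge1$.

*Step 1: A first bound.* On its domain, $h=\Gamma^tf$ takes values in $[z_t,\rho]$, so $f^2\le h^2\le z_t^2+(\rho+z_t)(h-z_t)$. Applying $\Gamma$ and minimizing gives

$$1\le z_t^2+(\rho+z_t)(z_{t+1}-z_t).$$

If $z_t\le1$, this implies $z_{t+1}-z_t\ge(1-z_t)/\rho$. Hence $z_t\ge1/2$ for all $t\ge t_0=\lceil\rho\rceil$.

*Step 2: Linearizing the square.* A *splitting* of $x$ is a choice of one split $x=\lambda_{i0}x^{i0}+\lambda_{i1}x^{i1}$ into points of $R$ for every $i\in B$. In the variables $(\lambda_{ib},\lambda_{ib}x^{ib})$, the splittings of all points form a compact convex set. The functions $\lambda_{ib}f(x^{ib})$ and $\lambda_{ib}f(x^{ib})^2$ are perspectives, and they are convex and continuous on this set.

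Since $\zeta=1$, every splitting has $\max_i\sum_b\lambda_{ib}f(x^{ib})^2\ge1$. By the minimax theorem [13], there is a probability vector $w$ such that $\sum_{i,b}w_i\lambda_{ib}f(x^{ib})^2\ge1$ for every splitting. Now write

$$f^2=\max_{-1\le\delta\le\rho-1}\big[1+2(1+\delta)(f-1)-\delta^2\big].$$

With a separate $\delta_{ib}$ for each term, the resulting sum is concave in $\delta$ and convex in the splitting. A second application of the minimax theorem gives fixed numbers $\delta_{ib}\ge-1$ such that every splitting of every point $x$ satisfies

$$\mathbb E\big[(1+\delta)(f(x')-1)\big]\ge c(x)\stackrel{\rm def}{=}\mathbb E[\delta^2/2].\tag{1}$$

Here $(\delta,x')=(\delta_{ib},x^{ib})$ with probability $w_i\lambda_{ib}$. Since $\lambda_{i1}=x_i$, the function $c$ is affine, and it is nonnegative on $R$. In particular, $\mathbb E\,c(x')=c(x)$.

*Step 3: A recursion.* Let $t\ge t_0$ and $h_t=\Gamma^tf-1$, and write $u^-=\max\{-u,0\}$. For $x$ in the domain of $h_{t+1}$, choose for each $i$ a split that is optimal for $h_t$, and put $u=h_t(x')$. Then $\mathbb Eu\le h_{t+1}(x)$. Since $u\ge f(x')-1$, inequality (1) gives $\mathbb E[(1+\delta)u]\ge c(x)$.

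Because $-1/2\le u\le\rho$, every $K>0$ satisfies

$$\delta u\le\frac{K\delta^2}2+\frac{u^2}{2K}\le\frac{K\delta^2}2+\frac{\rho u+(\rho+\frac12)u^-}{2K}.$$

Taking expectations and rearranging, we obtain

$$-h_{t+1}(x)\le\frac{(\rho+\frac12)\,\mathbb E\,h_t^-(x')+2K(K-1)\,c(x)}{2K+\rho}.\tag{2}$$

*Step 4: The next $j$ rounds.* The right side of (2) is at most $(\rho/K)\,\mathbb Eh_t^-(x')+Kc(x)$. Taking the infimum over $K$ gives

$$h_{t+1}^-(x)\le\big(4\rho\,c(x)\,\mathbb Eh_t^-(x')\big)^{1/2}.$$

Starting from $h_{t_0}^-\le1$, induction and Jensen's inequality yield

$$h_{t_0+j}^-\le(4\rho c)^{1-2^{-j}}\le\alpha+8\rho c,\qquad\text{where }\alpha=2^{1-2^j}.$$

For the last inequality, the middle term is at most $\alpha$ if $4\rho c\le2^{-2^j}$ and at most $8\rho c$ otherwise.

*Step 5: Removing $c$.* Suppose that $-h_t\le\alpha+\beta c$ with $0\le\beta\le8\rho$. Inequality (2) with $K=(\beta+1)/2$ gives $-h_{t+1}\le\alpha+\beta'c$, where

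$$\beta-\beta'=\frac{\beta^2+\beta+1}{2(\beta+1+\rho)}\ge\frac{(\beta+1)^2}{27\rho}.$$

As long as $\beta$ stays nonnegative, each round therefore increases $1/(\beta+1)\in(0,1]$ by at least $1/(27\rho)$. So $\beta$ becomes negative within $\lceil27\rho\rceil$ rounds, and then $h_t\ge-\alpha$. The total number of rounds is at most $\lceil\rho\rceil+j+\lceil27\rho\rceil\le30\rho+j$. □

Such fast convergence might suggest that $O(\rho)$ rounds reach $\zeta$ exactly. They do not, and the doubly exponential rate is the correct one.

**Theorem 2.** *For every $p\ge2$, there is a mixed 0-1 linear program with $p$ binary variables and $0\le f\le2$ on $R$ such that $\zeta=z_{\rm MINLP}=1$ and $z_{p-1}\le1-p^{-2^{p+2}}$.*

*Proof.* Let $\nu_0=1$ and $\nu_i=p^2\nu_{i-1}^2$, so that $\nu_i=p^{2(2^i-1)}$. Define

$$m=\frac1{4p\nu_p^2},\qquad\pi_i=2m\nu_i^2,\qquad\delta_i=\frac1{\nu_i}.$$

Then $m\ge p^{-2^{p+2}}$, $\sum_{i=1}^p\pi_i\le1/2$, $\pi_i\delta_i^2/2=m$, and $\delta_i\pi_i=p^2\pi_{i-1}$.

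For a large $U$, let $R$ consist of all $(x,y,s)\in[0,1]^p\times[-1,1]\times\mathbb R^p$ with

$$py+\sum_is_i=0,\qquad s_i\le Ux_i,\qquad s_i\le\delta_iy-\delta_i^2/2+U(1-x_i)\quad\forall i.$$

The variables $x$ are binary, and $f=1+y$. If $x_i$ is binary, then $s_i\le y^2/2$, so $f^2\ge1+2(y+s_i)$. Thus $\Gamma(f^2)\ge1+2(y+s_i)$ for every $i$, and averaging gives $\zeta\ge1$. The origin is feasible, so $\zeta=z_{\rm MINLP}=1$.

We build a splitting tree of depth $p-1$ in homogeneous coordinates, in which $(\lambda;x,y,s)$ represents the point $(x,y,s)/\lambda$. For a nonempty $F\subseteq B$ with $d=\min F$ and a number $g>0$, let $Y(F,g)$ have $\lambda=1-\sum_{i\in B\setminus F}\pi_i$, $y=-g$, and

$$(x_i,s_i)=\begin{cases}(0,0)&i\notin F,\\(\pi_i,-m)&i\in F\setminus\{d\},\\(\pi_d,\ pg+(|F|-1)m)&i=d.\end{cases}$$

The root is $Y(B,m)$. If $|F|\ge2$, the children of $Y(F,g)$ for $i\in F$ are

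$$Y(F\setminus\{i\},g+\Delta)\qquad\text{and}\qquad Z=Y(F,g)-Y(F\setminus\{i\},g+\Delta),$$

where $\Delta=\pi_d$ if $i=d$ and $\Delta=m$ otherwise. The vector $Z$ has $\lambda=\pi_i$ and $x=\pi_ie_i$, so it represents a binary point and needs no children.

It remains to check that all nodes are in $R$. They all satisfy the equation. The tree is finite, so every inequality in which $U$ has a positive coefficient holds once $U$ is large. Each node $Y$ has $g\le1/2\le\lambda$, and $s_i=0$ whenever $x_i=0$, so it is in $R$.

Each node $Z$ has $0\le y=\Delta\le\pi_i$ and $s_l\le0$ for all $l\ne i$. Its one remaining constraint is $s_i\le\delta_i\Delta-m$. If $i\ne d$, this holds because $s_i=-m$. If $i=d$, then every earlier increment of $g$ was either $m$ or some $\pi_l$ with $l<d$. Since $2m=\pi_0$, it follows that $g+m\le p\pi_{d-1}$, and

$$s_d+m=pg+|F|m\le p^2\pi_{d-1}=\delta_d\Delta .$$

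Hence the root is in $\mathcal C^{p-1}(R)$, and its objective value is $1-m$. □

**Corollary 1.** *Let $\rho\ge2$ and $0<\epsilon\le1/4$. Over all instances with $\zeta>0$ and $0\le f\le\rho\zeta$ on $R$, the worst-case number of rounds needed to reach $z_t\ge(1-\epsilon)\zeta$ is $\Theta(\rho+\log\log(1/\epsilon))$.*

*Proof.* The upper bound is Theorem 1. Example 1 has $f\le1=2\sqrt p\,\zeta$, and with $p=\lfloor\rho^2/4\rfloor$ it needs $\Omega(\rho)$ rounds. The instance of Theorem 2 needs $p$ rounds whenever $\epsilon<p^{-2^{p+2}}$, which gives $\Omega(\log\log(1/\epsilon))$. □

## 4 General Convex Transformations

We now allow $r\ge1$ rounds on the transformed problem. Fix $\kappa>1$. We say that $\varphi$ has *slope ratio at most $\kappa$* if, for some $a>0$,

$$a(u'-u)\le\varphi(u')-\varphi(u)\le\kappa a(u'-u)\qquad\text{for all }u<u'\text{ in }f(R).$$

Write $\zeta=z_r^\varphi$. If $\zeta>z_0$, the *fraction missed* by a bound $z$ is $(\zeta-z)/(\zeta-z_0)$. Its *worst case* is the supremum over all instances and all transformations of slope ratio at most $\kappa$.

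**Theorem 3.** *Let $t\ge0$ and $k=\lfloor t/r\rfloor$. The worst-case fraction missed by $z_t$ is exactly $(1-1/\kappa)^k$. This remains true if the instances are restricted to mixed 0-1 linear programs.*

*Proof.* For $h=\Gamma^lf$ we have $\varphi\circ f\le\varphi\circ h\le\varphi(z_l)+\kappa a(h-z_l)$. Applying $\Gamma^r$ and minimizing gives

$$\varphi(\zeta)-\varphi(z_l)\le\kappa a(z_{l+r}-z_l).$$

If $z_l\le\zeta$, the left side is at least $a(\zeta-z_l)$, so $\zeta-z_{l+r}\le(1-1/\kappa)(\zeta-z_l)$. Since $z_l$ is nondecreasing in $l$, this proves the upper bound.

For the lower bound, divide $B$ into $N$ blocks $B_1,\dots,B_N$ of size $r$. For $v\in\{0,1\}^r$, let $q(v)=1$ if $v$ has even parity and $q(v)=\kappa$ otherwise. Consider the problem

$$\begin{aligned}\text{minimize}\quad&y\\\text{subject to}\quad&\textstyle\sum_{j=1}^Ns_j\ge-C,\qquad-1\le y\le U,\qquad x\in[0,1]^B,\\&s_j\le q(v)\,y+U\|x_{B_j}-v\|_1\qquad\forall j,\ \forall v\in\{0,1\}^r,\end{aligned}\tag{3}$$

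with $x$ binary. The norms are affine on the cube, so the constraints are linear.

Take $\varphi(u)=\max\{u,\kappa u\}$. Since $\varphi(y)\ge s_j$ whenever $x_{B_j}$ is binary, sequential convexification gives $\Gamma^r(\varphi\circ f)\ge s_j$ for every $j$. Averaging yields $\zeta\ge-C/N$. Also $z_0\ge-1$. Therefore, for $C/N<\gamma\le1$,

$$\text{a bound }z\in[z_0,-\gamma]\text{ misses at least the fraction }\frac{\gamma-C/N}{1-C/N}.\tag{4}$$

It suffices to obtain such a bound with $C$ independent of $N$, and then let $N\to\infty$.

Fix $\xi\in(0,1)$, and put $\vartheta=(1-\xi)(1-1/\kappa)$ and $C=k$. Let $\omega_\xi$ be the distribution on $\{0,1\}^B$ under which the blocks are independent, each block is odd with probability $\xi$, and each is uniform given its parity. We build a splitting tree of depth $t$ whose nodes are sequences of assignments to distinct variables. At each node, $x$ is the conditional mean under $\omega_\xi$, and the children are weighted by their conditional probabilities.

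At the root, set $y=-\vartheta^k$ and $s=0$. The pair $(y,s)$ changes only when an assignment completes a block $j$ and all previously completed blocks are even. In that case the new block is odd with conditional probability $\xi$, and we set

$$(y,s_j)\leftarrow\begin{cases}(y_0,\ y_0)\quad\text{with }y_0=y/\vartheta&\text{if it is even},\\(y_1,\ \kappa y_1)\quad\text{with }y_1=-y/(\xi(\kappa-1))&\text{if it is odd}.\end{cases}$$

For each previously completed block $l$, we set $s_l$ to the new value of $y$. The identities

$$(1-\xi)y_0+\xi y_1=y\qquad\text{and}\qquad(1-\xi)y_0+\xi\kappa y_1=0$$

show that each node is the average of its children.

At most $k$ blocks are completed, so $y\ge-1$ and $\sum_js_j\ge-k$ throughout. A block completed with value $v$ has $s_j=q(v)y$, unless it follows an odd block, in which case $s_j=0<q(v)y$. All other constraints hold for large $U$. Thus $z_t\le-\vartheta^k$. Now apply (4), let $N\to\infty$, and then let $\xi\to0$. □

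The upper bound also transfers integrality gaps. On any instance, a gap that survives $kr$ ordinary rounds survives $r$ transformed rounds, apart from an error of at most $(1-1/\kappa)^k(z_{\rm MINLP}-z_0)$.

## 5 Sherali–Adams and Sum-of-Squares Relaxations

We next ask whether a stronger hierarchy for the original problem reaches $\zeta=z_r^\varphi$ sooner. Let $V=\{0,1\}^B$, and let $\chi_F$ be the indicator function of a subcube $F\subseteq V$. Define two cones of functions on $V$:

$$\mathcal J_t=\operatorname{cone}\{\chi_F\mid\operatorname{codim}F\le t\},\qquad\mathcal S_t=\operatorname{cone}\{\chi_Fg^2\mid\operatorname{codim}F+2\deg g\le t\}.$$

For $\mathcal K_t\in\{\mathcal J_t,\mathcal S_t\}$, a *$\mathcal K_t$-solution* is a linear map $L=(L_0,L_x,L_\eta)$ from functions on $V$ to $\mathbb R\times\mathbb R^n\times\mathbb R$ such that:

* $L_{x_i}(\sigma)=L_0(v_i\sigma)$ for all $i\in B$ and all $\sigma$, where $v_i$ is the $i$th coordinate function on $V$;
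* for each $\sigma\in\mathcal K_t$, there are $\lambda\ge0$ and $x\in R$ with $L_0(\sigma)=\lambda$, $L_x(\sigma)=\lambda x$, and $L_\eta(\sigma)\ge\lambda f(x)$.

These maps form a convex cone. The associated bound is

$$z(\mathcal K_t)=\inf\{L_\eta(1)\mid L\text{ is a }\mathcal K_t\text{-solution},\ L_0(1)=1\}\ge z_0 .$$

For linear problems, $\mathcal J_t$ gives level $t$ of the Sherali–Adams hierarchy [12]. The cone $\mathcal S_t$ gives the version of Lasserre's hierarchy [8] in which squares may be multiplied by products of bound constraints.

The key observation is that the transformed closure certifies the product of $\eta-\zeta$ with a multiplier taking values in $[1,\kappa]$. Write $D_L=L_\eta-\zeta L_0$.

**Lemma 1.** *Suppose that $\varphi$ has slope ratio at most $\kappa$. There is a function $b$ with $b,\,1-b\in\mathcal J_r$ such that $Q=1+(\kappa-1)b$ satisfies $D_L(Q)\ge0$ for every $\mathcal J_r$-solution $L$.*

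*Proof.* The admissible functions $b$ form a compact convex set, and $D_L(Q)$ is affine in $b$ and linear in $L$. The minimax theorem [13] requires only one of the two sets to be compact, so it suffices to find $b$ for each $L$ separately. If $L_0(1)=0$, take $b=0$.

Otherwise, for each subcube $F$ of codimension at most $r$, write $L_0(\chi_F)=\lambda_F$ and $L_x(\chi_F)=\lambda_Fx^F$. If $\lambda_F>0$, then $x^F$ agrees with the assignments defining $F$. For $\operatorname{codim}F<r$, dividing $F$ along a free variable thus gives a split of $x^F$.

Start with $\Gamma^r(\varphi\circ f)(x^V)$ and expand $\Gamma$ a total of $r$ times. At each step, divide each current subcube of positive weight along an index attaining the maximum, and leave it undivided if that index is already fixed. This gives a partition of $V$ into subcubes $G$ of codimension at most $r$ with

$$\lambda_V\,\varphi(\zeta)\le\lambda_V\,\Gamma^r(\varphi\circ f)(x^V)\le\sum_G\lambda_G\,\varphi(f(x^G)).$$

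Let $b$ be the sum of those $\chi_G$ for which $f(x^G)>\zeta$, and let $Q_G\in\{1,\kappa\}$ be the value of $Q$ on $G$. The slope condition gives $\varphi(f(x^G))-\varphi(\zeta)\le aQ_G(f(x^G)-\zeta)$. Hence

$$D_L(Q)\ge\sum_GQ_G\lambda_G\big(f(x^G)-\zeta\big)\ge0.\qquad\square$$

It remains to divide by $Q$. As in iterative methods for linear systems, we do so with a polynomial approximation of $1/Q$. The lower bound evaluates a family of distributions at an impossible parameter value, in the spirit of Grigoriev [3], and uses the extrapolation weights of Hoel and Levine [4].

**Theorem 4.** *Let $k=\lfloor t/r\rfloor$ and $\tau=(\kappa+1)/(\kappa-1)$. Put $\gamma=\tau^{-k}$ if $\mathcal K_t=\mathcal J_t$, and $\gamma=1/T_k(\tau)$ if $\mathcal K_t=\mathcal S_t$. The worst-case fraction missed by $z(\mathcal K_t)$ lies between $\gamma$ and $2\gamma/(1+\gamma)$. The lower bound holds already for mixed 0-1 linear programs.*

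*Proof.* Let $c=2\gamma/(1+\gamma)$. As a polynomial in $b$, the multiplier $Q$ has the root $\xi^*=-1/(\kappa-1)$, and $1-2\xi^*=\tau$.

*Upper bound.* The case $k=0$ is trivial, so let $k\ge1$, which gives $c<1$. Suppose that

$$1=QA+W,\qquad A\in\mathcal K_{t-r},\qquad W,\ c-W\in\mathcal K_t.\tag{5}$$

Let $L$ be a $\mathcal K_t$-solution with $L_0(1)=1$. Then $\sigma\mapsto L(A\sigma)$ is a $\mathcal J_r$-solution, so $D_L(QA)\ge0$ by Lemma 1. Also $L_\eta(W)\ge z_0L_0(W)$ and $L_0(W)\le c$. Therefore

$$L_\eta(1)-\zeta=D_L(QA)+D_L(W)\ge-c(\zeta-z_0),$$

as required. We construct (5) separately for the two cones.

*Case 1: $\mathcal K_t=\mathcal J_t$.* Take

$$W=\frac c2\big(1+(1-2b)^k\big)=c\sum_{j\text{ even}}\binom kjb^j(1-b)^{k-j}.$$

Then $c-W$ is the corresponding sum over odd $j$, and both lie in $\mathcal J_{kr}$. Since $W=1$ at $b=\xi^*$, the quotient $A=(1-W)/Q$ is a polynomial. Write it as $\sum_{j=0}^{k-1}A_jb^j(1-b)^{k-1-j}$. It suffices to show that $A_j\ge0$.

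For $0\le j\le k$, let $a_j=\binom kj\kappa^{-j}$ if $j$ is odd and $a_j=(1-c)\binom kj\kappa^{-j}$ if $j$ is even. Put $a_j=0$ for all other $j$. Comparing coefficients in $((1-b)+\kappa b)A=1-W$ gives

$$\kappa^{-j}A_j=(a_j-a_{j-1})+(a_{j-2}-a_{j-3})+\cdots\qquad\text{and}\qquad\sum_j(-1)^ja_j=0.$$

Consider the differences $a_l-a_{l-1}$ for $l$ of a fixed parity, in increasing order of $l$. Because $\binom kl/\binom k{l-1}$ decreases, they are first nonnegative and then nonpositive. Their total is zero, so every partial sum is nonnegative. Thus $A_j\ge0$.

*Case 2: $\mathcal K_t=\mathcal S_t$.* Take $W=\frac c2(1+T_k(1-2b))$, which again equals $1$ at $b=\xi^*$. The polynomials $W$, $c-W$, and $A=(1-W)/Q$ are nonnegative on $[0,1]$ and have degrees $k$, $k$, and $k-1$.

By the Markov–Lukács theorem [15, §1.21], a polynomial of degree $d$ that is nonnegative on $[0,1]$ has the form $g_1^2+b(1-b)g_2^2$ or $bg_1^2+(1-b)g_2^2$, with each term of degree at most $d$. Since $b,1-b\in\mathcal J_r$, such a polynomial defines an element of $\mathcal S_{dr}$. This proves (5).

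*Lower bound.* We use problem (3). For $v\in V$, let $o(v)$ be the number of odd blocks. Extend $\omega_\xi$ to all real $\xi$ by

$$\omega_\xi(v)=2^{-N(r-1)}\xi^{o(v)}(1-\xi)^{N-o(v)},$$

and put $P_\sigma(\xi)=\sum_v\sigma(v)\omega_\xi(v)$. The marginal on a proper subset of a block is uniform for every $\xi$, and a monomial of degree at most $t$ contains at most $k$ whole blocks. So for $\sigma\in\mathcal K_t$, the polynomial $P_\sigma$ has degree at most $k$. It is also nonnegative on $[0,1]$.

There is a probability measure $\mu$ on $[0,1]$ such that

$$\gamma P_\sigma(\xi^*)\le\int P_\sigma\,d\mu\qquad\forall\sigma\in\mathcal K_t.\tag{6}$$

For $\mathcal J_t$, take the point mass at $\bar\xi=1/(\kappa+1)$. Each $P_{\chi_F}$ is a positive multiple of $\xi^j(1-\xi)^l$ with $j+l\le k$. Since $|\xi^*|=\tau\bar\xi$ and $1-\xi^*=\tau(1-\bar\xi)$, inequality (6) follows.

For $\mathcal S_t$, let $\xi_0<\dots<\xi_k$ be points of $[0,1]$ with $T_k(1-2\xi_j)=(-1)^j$, and let $\ell_j$ be their Lagrange polynomials. The sign of $\ell_j(\xi^*)$ is $(-1)^j$, so $\sum_j|\ell_j(\xi^*)|=T_k(\tau)$. Giving $\xi_j$ the mass $\gamma|\ell_j(\xi^*)|$ yields (6).

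Fix $\epsilon\in(0,1)$. Let $\gamma'=(1-\epsilon)\gamma$, and let $\mu'$ be $(1-\epsilon)\mu$ plus $\epsilon$ times Lebesgue measure on $[0,1]$. The distribution $\omega=\int\omega_\xi\,d\mu'$ is positive on $V$. Define

$$y(v)=-\gamma'\,\frac{\omega_{\xi^*}(v)}{\omega(v)},\qquad s_j(v)=q(v_{B_j})\,y(v).$$

Let $(L_0,L_x)(\sigma)=\sum_v\sigma(v)\omega(v)\,(1,v,y(v),s(v))$, write $L_y$ and $L_{s_j}$ for its continuous components, and put $L_\eta=L_y$. Then $L_0(1)=1$ and $L_\eta(1)=-\gamma'$.

For large $U$, every point $(v,y(v),s(v))$ satisfies all constraints of (3) except possibly $y\ge-1$ and $\sum_js_j\ge-C$. So only these two must be checked for $\sigma\in\mathcal K_t$. The first follows from (6), since

$$L_y(\sigma)+L_0(\sigma)=-\gamma'P_\sigma(\xi^*)+\int P_\sigma\,d\mu'\ge0.$$

For the second, use the identities

$$\sum_jq(v_{B_j})=(\kappa-1)(o(v)-N\xi^*)\qquad\text{and}\qquad\xi(1-\xi)\,\partial_\xi\omega_\xi(v)=(o(v)-N\xi)\,\omega_\xi(v).$$

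They give

$$\sum_jL_{s_j}(\sigma)=\gamma'(1-\xi^*)P_\sigma'(\xi^*).$$

By equivalence of norms on polynomials of degree at most $k$, the absolute value of this expression is at most $C'\int_0^1P_\sigma\,d\xi\le(C'/\epsilon)L_0(\sigma)$, where $C'$ depends only on $k$ and $\kappa$.

With $C=C'/\epsilon$, the map $L$ is therefore a $\mathcal K_t$-solution, and $z(\mathcal K_t)\le-\gamma'$. Apply (4), let $N\to\infty$, and then let $\epsilon\to0$. □

For $\kappa\ge2$ and $\epsilon\le1/2$, it follows that missing at most the fraction $\epsilon$ takes $t=\Theta(r\kappa\log(1/\epsilon))$ in the worst case, both for disjunctive cuts and for Sherali–Adams. For sums of squares it takes $t=\Theta(r\sqrt\kappa\log(1/\epsilon))$.

## 6 Conclusion

The gap closed by a disjunctive closure depends on the scale on which the objective is measured, so closure experiments such as those of [6] should be read as statements about one such scale. We have determined how large this dependence can be, both for the square at rank one and for transformations of bounded slope ratio at every rank. The effect is present even for linear objectives.

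Our results concern exact closures and do not address the cost or numerical stability of separation after a transformation. We also leave open whether the doubly exponential convergence of Theorem 1 extends to $r\ge2$ rounds on the squared objective.
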